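\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\val}{\operatorname{val}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Every Symmetric Payment Network Contains a\\ Spanning Tree of Comparable Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Off-chain payment channels have economies of scale: with symmetric demands and fixed routes, the cost of a channel grows as the cube root of its traffic. Sali and Zohar showed that spanning trees are then within a factor of two of the cheapest network, provided that any two users can open a channel at the same price. We ask what remains of this when users open channels only with their own trading partners. We prove that every connected demand graph has a spanning tree whose cost is within an absolute constant of the unrestricted optimum. More generally, for every fixed exponent $0<p<1$, every connected network with edge costs $\ell_e c_e^p$, where $\ell_e$ is an arbitrary price and $c_e$ is the traffic, contains a spanning tree that carries all the traffic at $C_p$ times the cost or less. Low-stretch spanning trees give a factor of $O((\log n\log\log n)^p)$, and at $p=1$ no constant is possible. Our result is an existence theorem, and its constant is very large.
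\end{abstract}

\section{Introduction}
A payment channel lets two users exchange funds without writing each transfer to the blockchain. Its owners pay interest on the funds they lock, and a fee whenever one side runs dry. If payments are equally frequent in both directions, the best trade-off between these expenses is proportional to the cube root of the payment rate. It therefore pays to gather traffic onto few channels.

Sali and Zohar~\cite{SZ} showed that little is lost by gathering it all onto a tree. A hub costs at most twice the optimum, and the cheapest tree is the Gomory--Hu tree of the demands. Both trees, however, may join users who have no dealings with each other. A channel requires its owners to commit funds to each other for a long time, and strangers may refuse to do so.

This paper asks whether trees remain efficient when we cannot choose their channels freely. Can a tree made only of channels between trading partners compete with a hub? Can an existing network be turned into a cheap tree just by closing channels? We answer both questions in the model of~\cite{SZ}, with symmetric demands and fixed routes.

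\vskip 2mm\noindent{\bf Our Contributions:}
\begin{itemize}
\item For every fixed $p\in(0,1)$, a connected network with costs $\ell_ec_e^p$ contains a spanning tree that is at most $C_p$ times as expensive (Theorem~\ref{main}). The constant does not depend on the size, the prices or the rates. Payment channels are the case $p=1/3$.
\item With equal prices, a connected demand graph contains a spanning tree that is within a constant factor of the best unrestricted network (Corollary~\ref{partners}).
\item The tree can be drawn at random so that the expected cost of each individual channel grows by at most the factor $C_p$ (Corollary~\ref{random}).
\end{itemize}

\subsection{Why the Choice of Tree Matters}
Let the demands form a ladder with $n$ rungs and unit rates. The tree made of both rails and one rung costs $\Theta(n^{4/3})$, while the tree made of one rail and all the rungs costs $\Theta(n)$. A good tree must merge parallel strands of traffic.

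The standard method is to contract clusters, one distance scale after another. Each scale inflates the total distance travelled by at least a constant factor. Concavity repays this when many strands merge at once. It need not do so when only two merge, and ladders can be nested inside ladders to any depth. We therefore use two operations. Where the network is thin, we merge traffic onto a shortest path with almost no inflation. When this is impossible, we show that ordinary clustering gains more than it loses.

\subsection{Related work}
The cube-root law comes from Br\^anzei, Segal-Halevi and Zohar~\cite{BSZ}. The optimality of the Gomory--Hu tree in~\cite{SZ} extends a theorem of Hu~\cite{Hu}, and needs a complete graph with equal prices. Guasoni, Huberman and Shikhelman~\cite{GHS} give necessary conditions and cost bounds for optimal topologies. Other cost models for payment network design appear in~\cite{AJWW,CKSSY}.

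The closest earlier results concern low-stretch spanning trees~\cite{AKPW,EEST,AN}. Abraham and Neiman~\cite{AN} obtain weighted average stretch $O(\log n\log\log n)$ on $n$ vertices. Applying this with lengths $\ell_ec_e^{p-1}$, followed by Jensen's inequality, gives Theorem~\ref{main} with the factor $O((\log n\log\log n)^p)$. This is the best published bound we know. That argument cannot give a constant, since the grid has average stretch $\Omega(\log n)$~\cite{AKPW}. The same example shows that Theorem~\ref{main} fails at $p=1$. The correspondence between stretch and congestion is due to R\"acke~\cite{Rac} and to Andersen and Feige~\cite{AF}.

Cohen et al.~\cite{CMPPX} study $p$-th powers of stretch, where graphs of large girth force an average of $\Omega(\log^p n)$. Our theorem shows that $p$-th powers of congestion behave differently. The maximum congestion of a spanning tree is a different objective again~\cite{HH}.

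Designing a network with concave costs is known as the buy-at-bulk problem. Its logarithmic approximations~\cite{AA,FRT,GH} need not return a tree. With a single sink, trees are optimal, and Goel and Post~\cite{GP} find one tree that is good for all concave costs.

We borrow several techniques. Lemma~\ref{sparse} uses the sampled hierarchy of Thorup and Zwick~\cite{TZ}. Lemma~\ref{grow} is region growing~\cite{LR}. Lemma~\ref{forest} adapts the star decomposition of~\cite{EEST}, with parameters that vary with the scale, in the spirit of~\cite{ABN}. Lemma~\ref{corridor} uses randomly shifted Voronoi cells, as in~\cite{MPX}, and a discount on a chosen path, as in~\cite{AN}.

\section{The Model}
A \emph{demand matrix} gives a payment rate $\lambda_{uv}=\lambda_{vu}\ge0$ for each pair of users. The \emph{demand graph} joins the pairs with $\lambda_{uv}>0$. A \emph{routing policy} fixes a path of channels for every pair. The \emph{rate} $c_e$ of a channel is the total demand routed through it.

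\paragraph{The Cost of a Network}
By~\cite{SZ}, a channel with interest rate $\alpha_e$ and blockchain fee $\phi_e$ costs $3\sqrt[3]{2}\,\alpha_e^{2/3}\phi_e^{1/3}c_e^{1/3}$ per second when its liquidity is chosen optimally. We take this formula as given, and allow a general exponent.

\begin{definition}[Network]
A network is a finite connected multigraph $G=(V,E)$ with prices $\ell_e>0$ and rates $c_e\ge0$. For $p\in(0,1)$, its cost is $\sum_e\ell_ec_e^p$.
\end{definition}

\paragraph{The Rate Through a Tree Channel}
For a spanning tree $T$ and $e\in T$, let $c(T,e)$ be the total rate of the edges of $G$ that join the two components of $T-e$. Put $c(T,e)=0$ for $e\notin T$. If the rates come from a routing policy, every demand between these two components uses one of those edges. Hence, when all demands are routed on $T$, the rate of $e$ is at most $c(T,e)$.

\section{Spanning Trees Are a Constant Approximation}
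\begin{theorem}\label{main}
For every $p\in(0,1)$ there is a constant $C_p$ such that every network has a spanning tree $T$ with
\[
\sum_{e\in T}\ell_e\,c(T,e)^p\le C_p\sum_{e\in E}\ell_e\,c_e^p .
\]
\end{theorem}

The proof occupies Sections~\ref{levels}--\ref{proof}. We first give two consequences.

\begin{corollary}\label{random}
Every network with positive rates has a distribution over its spanning trees such that $\mathrm E[c(T,e)^p]\le C_p\,c_e^p$ for every edge $e$.
\end{corollary}
\begin{proof}
Let $\pi$ be a positive probability vector on $E$. Theorem~\ref{main} with $\ell_e=\pi_e/c_e^p$ gives a tree with $\sum_e\pi_e(c(T,e)/c_e)^p\le C_p$. By continuity such a tree exists for every probability vector, and the minimax theorem completes the proof.
\end{proof}

For trading partners we need one more step, because giving every pair of partners its own channel can cost far more than a hub.

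\begin{lemma}\label{sparse}
Let $p\in(0,1)$. Consider a multigraph with prices $\ell_e\le R$, rates $c_e$, and a number $\tau_v>0$ at each vertex. Each $c_e$ can be sent along a path between the ends of $e$ so that the resulting rates $x$ satisfy
\[
\sum_e\ell_ex_e^p=O_p\Big(R\sum_v\tau_v^p+\sum_{e=uv}\ell_ec_e\min(\tau_u,\tau_v)^{p-1}\Big).
\]
\end{lemma}
\begin{proof}
Define $\Lambda$ by $\Lambda^{1-p}=2\cdot3^{1/p}$, and let $D=2\Lambda^p$. Each vertex $v$ starts at level $\lceil\log_\Lambda\tau_v\rceil$. It is promoted repeatedly and independently with probability $1/D$, until the first failure. Its final level $h(v)$ satisfies $\mathrm E[\Lambda^{ph(v)}]\le2\Lambda^p\tau_v^p$.

The vertex $v$ scans the other vertices of its component that have level at least $h(v)$, in order of $\ell$-distance. It builds a \emph{link}, which is a shortest path, to each one. It stops after the first vertex of level greater than $h(v)$, if there is one, and calls it its \emph{pivot}. Given $h(v)$, the expected number of these links is at most $D$.

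To route $e=uv$, place tokens at $u$ and $v$, and let $i_0$ be the smaller of their starting levels. At the start of round $i\ge i_0$, both tokens will be at vertices of level at least $i$, at distance at most $3^{i-i_0}\ell_e$. If they coincide, we stop. If one is at a vertex of level $i$ that has a link to the other, we use that link and stop. Otherwise, each token at level $i$ moves to its pivot. The pivot is no farther away than the other token, so the invariant is kept. Levels are finite, so this yields a walk, which we shorten to a path.

By subadditivity we may bound the cost link by link. Consider a link of length $b$, built at level $i$, that carries rate $X$. Since $a^p\le1+a$ for $a\ge0$,
\[
bX^p\le R\Lambda^{ip}+R(b/R)^{1/p}X\Lambda^{i(p-1)}.
\]
The first terms have expected sum $O_p(R\sum_v\tau_v^p)$. In round $i_0+j$ the edge $e$ uses at most two links, each with $R(b/R)^{1/p}\le3^{j/p}\ell_e$. Its contribution to the second terms is therefore at most $2\ell_ec_e\Lambda^{i_0(p-1)}\sum_j2^{-j}$, as required.
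\end{proof}

\begin{corollary}\label{partners}
Let $p\in(0,1)$, let all prices equal $1$, and let the demand graph be connected. Routing on some spanning tree of the demand graph costs $O_p(\mathrm{OPT})$. Here $\mathrm{OPT}$ is the least cost over all topologies and routing policies, even with additional intermediaries.
\end{corollary}
\begin{proof}
Let $d_v=\sum_u\lambda_{uv}$. In any network the channels at $v$ carry total rate at least $d_v$, so $\mathrm{OPT}\ge\frac12\sum_vd_v^p$. Lemma~\ref{sparse}, with $R=1$ and $\tau_v=d_v$, routes the demands inside the demand graph at cost $O_p(\sum_vd_v^p)$. Now apply Theorem~\ref{main}.
\end{proof}

\section{Removing Cycles One Rate Level at a Time}\label{levels}
We reduce Theorem~\ref{main} to a weaker task, in which a cycle may survive if all its channels become heavy. Fix $s\in(0,1)$ and a large number $K$. Let $\psi(y)=\min(y,K^{1-s}y^s)$, which is increasing and subadditive. A \emph{cut} is the set of edges leaving a set of vertices. Loops and pairs of parallel edges count as cycles.

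\begin{definition}[Repair]
Let $G$ have rates $c_e\ge1$. A repair is a function $\Delta:E\to\mathbb R$ such that:
\begin{enumerate}
\item every edge is either \emph{closed}, with $\Delta_e=-c_e$, or \emph{kept}, with $\Delta_e\ge0$;
\item the sum of $\Delta$ over every cut is nonnegative;
\item every edge on a cycle of kept edges has $\Delta_e\ge K$.
\end{enumerate}
Its cost is $\sum_e\ell_e\psi(|\Delta_e|)$, and $\val(G)$ is the least cost of a repair.
\end{definition}

The function $\Delta\equiv K$ is always a repair. By the second condition, the kept edges connect $V$.

\begin{theorem}\label{repair}
For every $s\in(0,1)$ and all sufficiently large $K$, every network with rates at least $1$ satisfies
$\val(G)\le A\sum_e\ell_e\min(c_e,K)$, where $A=(\ln K)^{54}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main} from Theorem~\ref{repair}]
We may assume that all rates are positive. Otherwise we treat the components of the support separately, and join their trees at no cost. After scaling, all rates are at least $1$. Let $s=(1+p)/2$, and choose $K$ so large that $A\sum_{n\ge1}K^{-n(s-p)}\le\frac12$. Put $t_i=K^i$ and $\psi_i(y)=t_i\psi(y/t_i)$.

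We build connected spanning subgraphs $G_i$ with rates $c^i$, starting from $G$ and $c$. Let $E_i$ be the set of edges on cycles of $G_i$. We maintain $c^i\ge t_i$ on $E_i$, and we write
\[
V_i=\sum_{e\in E_i}\ell_e\min(c^i_e,t_{i+1}).
\]
Apply Theorem~\ref{repair}, in units of $t_i$, to each component of $E_i$. Delete the closed edges, and add the increments $y^i_e\ge0$ to the rates of the kept edges. This defines $G_{i+1}$ and maintains the invariant. No cut loses total rate, and $\sum_e\ell_e\psi_i(y^i_e)\le AV_i$.

On $G_i$ we have $c^i=c+\sum_{j<i}y^j$. Also $\min(y,t_{i+1})\le K^{(i-j)(1-s)}\psi_j(y)$ for $j<i$. So $v_i=t_i^{p-1}V_i$ satisfies
\[
v_i\le t_i^{p-1}\sum_e\ell_e\min(c_e,t_{i+1})+A\sum_{j<i}K^{-(i-j)(s-p)}v_j .
\]
Two geometric series give $\sum_it_i^{p-1}\min(c_e,t_{i+1})=O_p(c_e^p)$. Summing over $i$ and using the choice of $K$, we get $\sum_iv_i=O_p(\sum_e\ell_ec_e^p)$.

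Since $\ell(E_i)\le V_i/t_i=v_it_i^{-p}\to0$, some $G_i$ is a tree $T$. No cut has lost rate, so $c(T,e)\le c_e+\sum_jy^j_e$. Finally, $y^p\le t_{j+1}^p+t_{j+1}^{p-1}\psi_j(y)$, and $y^j$ vanishes outside $E_j$. Hence $\sum_e\ell_e(y_e^j)^p\le(K^p+A)v_j$, and subadditivity finishes the proof.
\end{proof}

\section{Simplifying a Network}

\subsection{Reduction Rules}
\begin{lemma}\label{rules}
We have $\val(G)\le\val(G')$ if $G'$ is obtained from $G$ in one of the following ways.
\begin{enumerate}
\item[(a)] Replace each $c_e$ by $\min(c_e,K)$.
\item[(b)] Subdivide an edge, splitting its price and keeping its rate.
\item[(c)] Contract a bridge. Or, if $\{e,f\}$ is a cut, contract $f$ and add $\ell_f$ to $\ell_e$.
\item[(d)] Contract a rooted spanning forest. For each end of each remaining edge, add to its price the price of the path from that end to its root.
\end{enumerate}
Moreover:
\begin{enumerate}
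\item[(e)] Suppose $G'$ is obtained by deleting a set $Q$ of edges and sending their rates along paths of $G-Q$, which adds $x_e$ to each remaining edge $e$. Then
$\val(G)\le\val(G')+\sum_{e\in Q}\ell_ec_e+\sum_e\ell_e\psi(x_e)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta$ be a repair of $G'$.

(a) If an edge $e$ of rate $K$ is closed, change $\Delta_e$ from $-K$ to $K$. The cost is unchanged. Any other edge $f$ that newly lies on a cycle was the only kept edge of a cut containing $e$, so $\Delta_f\ge K$. When no such $e$ is left, we have a repair of $G$.

(b) If the halves are $e$ and $f$, give the whole edge the value $\min(\Delta_e,\Delta_f)$. This is a repair, since a cut through the edge can use either half. It costs no more, because $\Delta_e+\Delta_f\ge0$.

(c) Give a bridge the value $0$. In the second case put $\Delta_f=|\Delta_e|$. The symmetric difference of $\{e,f\}$ with a cut containing $f$ is a cut of $G'$, and its sum is no larger. Every cycle through $f$ contains $e$, so the third condition holds too.

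(d) For each end of each remaining edge $e$, add $|\Delta_e|$ along its root path. By subadditivity the cost does not grow. Given a cut of $G$, move every vertex to the side of its root, obtaining a cut of $G'$. If $e$ belongs to exactly one of the two cuts, then one of its root paths crosses the first cut and contributes $|\Delta_e|$ to it. So the first cut has nonnegative sum. The non-forest edges of a kept cycle form a closed trail in $G'$, so each has value at least $K$. Their root paths cover the rest of the cycle.

(e) Close $Q$ and the edges closed by $\Delta$. Give every other edge the value $\Delta_e+x_e$.
\end{proof}

\subsection{Rooted Forests}
In this subsection edges have lengths $w_e>0$ and rates $c_e\ge1$. We view each edge as an interval, so a ball may contain parts of edges. The \emph{volume} of a set is the integral of the rate over it. The \emph{rate} of a finite set of interior points is the sum of the rates of their edges, taken over the points. Radii and levels are always chosen generically. Thus level sets are finite and avoid the vertices.

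\begin{lemma}\label{grow}
Let $g\ge0$ be piecewise linear and $2$-Lipschitz, and let $\vol\{g\le a\}\le Na$ with $N\ge1$. For some $u\in(0,a)$, the rate of $\{g=u\}$ is at most $\frac{4\ln(5N)}{a}\vol\{g\le u\}$.
\end{lemma}
\begin{proof}
The derivative of $\vol\{g\le u\}$ is at least half the rate of $\{g=u\}$. If the claim fails, this rate is at least $1$ for almost all $u$, so the volume at $a/2$ is at least $a/4$. The volume then grows by a factor of at least $5N$ between $a/2$ and $a$, a contradiction.
\end{proof}

\begin{lemma}\label{forest}
Let $Z$ be a set of vertices such that every point is within distance $\rho_0$ of $Z$. Let $N\ge2$. Suppose that the rates lie in $[1,N]$, and that for each vertex $v$ the ball of radius $d(v,Z)/2$ about $v$ has total length at most $N\rho_0$. Then there is a spanning forest $F$ with root set $Z$ and depth at most $2\rho_0$ such that
\[
\sum_{e\notin F}c_e\,d_{F/Z}(e)=O\Big(\sum_ec_ew_e\ln^4(N+\rho_0/w_e)\Big).
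\]
Here $d_{F/Z}(e)$ is the distance between the ends of $e$ in $F$ after the roots are identified.
\end{lemma}
\begin{proof}
Identify $Z$ to one point $o$. We will \emph{slit} edges at interior points until a tree remains. A \emph{piece} is a connected part of the slit graph, together with a centre and an upper bound $\rho$ on its radius. The first piece is the whole graph, with centre $o$ and bound $\rho_0$. A piece $X$ that contains a cycle is divided as follows. Put
\[
j=1+\log_{8/7}(\rho_0/\rho),\qquad a=\rho/(8j^2).
\]

Choose $t\in[\frac34\rho,\frac78\rho]$ so that the sphere of radius $t$ has rate at most $8\vol(X)/\rho$, and slit its points. The inner ball becomes a piece with bound $t$. Call the outer copies of the slit points \emph{portals}. In the outer part, let $h\le\rho-t$ be the distance to the nearest portal.

While the outer part is nonempty, pick a portal $z$, and let $g=d(z,\cdot)-h\ge0$ on its component. Choose $u\in(0,a)$ by Lemma~\ref{grow}, slit $\{g=u\}$, and remove $\{g\le u\}$. Along a shortest path to $z$, the function $g$ does not increase. So the removed set is a piece with centre $z$ and bound $\rho-t+a$. We reattach it to the inner ball at $z$. Along a shortest path to the portals, $g$ does not decrease. So $h$ is unchanged on what remains.

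\emph{The rate of the slits.} If $X$ is centred at $o$, then $\{g\le a\}$ lies within distance $\frac38\rho\le d(z,Z)/2$ of $z$. That ball is covered by the edge containing $z$ and by the balls of the hypothesis at the two ends of this edge. Its volume is therefore at most $3N^2\rho_0$. Every piece not centred at $o$ lies inside such a set. Hence the slits made in dividing $X$ have total rate $O(j^2(j+\ln N))\vol(X)/\rho$.

\emph{The depth.} Each child has bound at most $\frac78\rho$, so $j$ grows by at least $1$ per generation. Sufficiently small pieces have no cycles, so the process ends with a tree. By induction, the tree built in $X$ has depth at most
\[
\rho\prod_{i\ge0}\Big(1+\frac1{8(j+i)^2}\Big)\le2\rho .
\]
The two sides of a slit made in $X$ are thus at tree distance at most $4\rho$. Let $F$ consist of the edges left without a slit.

\emph{The sum.} Dividing $X$ contributes $O(j^2(j+\ln N))\vol(X)$. For an integer $i$, the divided pieces with $j\in[i,i+1)$ have disjoint interiors, and each contains a vertex. Together they contain length at most $\min(w_e,4\rho_0(7/8)^{i-1})$ of an edge $e$. Summing over $i$ gives the bound.
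\end{proof}

\section{Repairing a Network at Polylogarithmic Cost}\label{proof}
We now prove Theorem~\ref{repair}. Implied constants may depend on $s$, and $K$ is large in terms of $s$. Put
\[
k=\ln K,\qquad q=1-\frac1k,\qquad L=K^{2/(1-s)},\qquad \Phi(G)=\sum_e\ell_e\min(c_e,K)^q .
\]
We show that $\val(G)\le A\Phi(G)$ by induction on the number of edges. Call $G$ \emph{reducible} if there is a network $G'$ with fewer edges and rates at least $1$ such that
\[
\val(G)\le\val(G')+A\big(\Phi(G)-\Phi(G')\big).
\]
It suffices to show that every network with an edge is reducible.

By Lemma~\ref{rules}(a) we may assume $c_e\le K$. Define lengths $w_e=\ell_ec_e^{q-1}$. Then $w_e\le\ell_e\le3w_e$, and the contribution of an edge to $\Phi$ is its volume $c_ew_e$. Distances refer to $w$ unless we say otherwise.

A loop can be deleted by rule (e), and a bridge can be contracted by rule (c). In a cut of two edges, rule (c) contracts the edge of larger rate without increasing $\Phi$. So we may assume that $G$ is loopless and $3$-edge-connected.

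\subsection{Choosing a Scale}
Let $\mu(x)=\sum_ec_e\min(w_e,x)$ and $\eta=k^{-11}$. Choose $r$ so that $r/2$ maximizes $\mu(x)/x^\eta$ over $x>0$. Put
\[
Y=\exp(k^5),\qquad J=\lceil k^3\rceil,\qquad R=rY^{J+1},\qquad \mu=\mu(R).
\]
Call an edge \emph{long} if $w_e>r$. The choice of $r$ gives
\begin{equation}\label{long}
\sum_{e\text{ long}}c_e\min(w_e,R)\le2\big(\mu(R)-\mu(r/2)\big)\le2\eta\ln(2R/r)\,\mu\le\mu/k^2 .
\end{equation}
Let $\theta_e=c_ew_e\ln^4(R/w_e)$ if $w_e<r\exp(-k^{13})$, and let $\theta_e=0$ otherwise. The edges with $w_e\le r\exp(-i)$ have volume at most $2\exp(-\eta i)\mu$. Summing over $i\ge k^{13}-1$ gives
\begin{equation}\label{tiny}
\theta(E)\le\exp(-k^2/2)\,\mu .
\end{equation}
We will apply Lemma~\ref{forest} to subgraphs $H$, always with $\rho_0=O(R)$ and $\ln N=O(k^8)$. Its bound is then
\begin{equation}\label{fee}
O\big(k^{52}\vol(H)+\theta(H)\big).
\end{equation}

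\subsection{Merging Traffic Along a Corridor}
The \emph{boundary rate} of a subgraph $X$ is the sum of $c_e$ over all pairs $(v,e)$ in which $v$ is a vertex of $X$ and $e\notin X$ is an edge at $v$.

\begin{definition}[Corridor]
A corridor is a connected subgraph $X$ with the following properties. Its total length is at most $LR$, its boundary rate is at most $K^2L$, and $\theta(X)\le R$. It contains a path $P_0$ whose ends are at distance at least $R$ in $X$, and whose long edges have total length at most $R/2$.
\end{definition}

\begin{lemma}\label{corridor}
If $G$ has a corridor, then $G$ is reducible.
\end{lemma}
\begin{proof}
Let $\delta=1/(8k)$ and $r_j=rY^j$.

\emph{Step 1: a shortest path with many vertices.}
Let $X_j$ consist of $P_0$ and the edges of $X$ of length at most $r_j$. Let $D_j\in[R,LR]$ be the distance in $X_j$ between the ends of $P_0$. As $\ln L=O(k)$, some $j<J$ has $D_j\le(1+\delta/10)D_{j+1}$.

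In $X_{j+1}$, multiply the lengths of the edges outside $X_j$ by $1+\delta$, and let $P$ be a shortest path between the ends of $P_0$. Then
\[
D_{j+1}+\delta\,w(P\setminus X_j)\le w(P)+\delta\,w(P\setminus X_j)\le D_j ,
\]
so $w(P\setminus X_j)\le D_{j+1}/10$. Hence the edges of $P$ of length at most $r_j$ have total length at least $0.9R-R/2=0.4R$. Choosing greedily, we find at least $R/(10r_j)$ vertices on $P$ that are $2r_j$ or more apart along $P$.

For the rest of this proof, give the edges of $P$ length $w_e$, and the other edges of $X_{j+1}$ length $(1+\delta)w_e$. Compared with the lengths that defined $P$, no subpath of $P$ has become longer, and no detour off $P$ has become shorter. So $P$ is still a shortest path.

\emph{Step 2: a neighbourhood with small boundary.}
For each pair $(v,e)$ counted in the boundary rate of $X_{j+1}$, attach an infinite ray of rate $c_e$ at $v$. These rays have total rate at most $K^2L+2KLR/r_{j+1}$. In the resulting space, let $M(u)$ be the volume of the points outside $P$ within distance $u$ of $P$. Then $M(r_{j+1})\le K^{O(1)}R$.

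Consider a sphere of radius less than $r_j$ about one of the chosen vertices. Its ball misses an end of $P$. As $G$ is $3$-edge-connected, the sphere has at least three points, and at most two of them are on $P$. The balls about different chosen vertices are disjoint, so $M(r_j)\ge R/10$.

Thus $\ln M(u)$ grows by $O(k)$ while $\ln u$ grows by $k^5$. Choose $\omega\in(r_j,r_{j+1})$ with $\omega M'(\omega)\le k^{-3}M(\omega)$. Let $H$ be the subgraph of $X_{j+1}$ formed by the vertices and whole edges within distance $\omega$ of $P$. Let $\beta$ be its boundary rate in $G$, and let $m=\Phi(H\setminus P)$.

Each pair counted in $\beta$ gives its own point at distance $\omega$, so $\beta\le M'(\omega)$. The partial edges and rays contribute at most $\omega\beta$ to $M(\omega)$. It follows that $m\ge M(\omega)/2$, and so
\begin{equation}\label{tube}
m\ge R/20,\qquad \omega\beta\le2m/k^3 .
\end{equation}

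\emph{Step 3: dividing $H$ into cells.}
Distances are now taken in $H$. Let $\sigma=4\omega(1+\delta)/\delta$, which is much smaller than $R$. Place centres $z_0,z_1,\dots$ along $P$ at spacing $\sigma$, with a uniform random offset, and subdivide $P$ at the centres. Independently, choose $\tau$ uniformly with $|\tau|\le\sigma/2-2\omega$. Assign each point $v$ to the centre that minimizes $d(v,z_i)-(-1)^i\tau$. Each cell contains a shortest path from each of its points to its centre, and has radius at most $2\sigma$.

Suppose that a point of $P$ nearest to $v$ lies at or beyond $z_{i+1}$. Then $d(v,z_i)-d(v,z_{i+1})\ge\sigma-2\omega>2|\tau|$, so $z_i$ is not a minimizer for $v$. The same holds in the other direction. Consequently ties occur only between consecutive centres. The ties form the level set $\{f=\tau\}$ of the $1$-Lipschitz function
\[
f(v)=\tfrac12\Big(\min_{i\text{ even}}d(v,z_i)-\min_{i\text{ odd}}d(v,z_i)\Big).
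\]
A cell that meets an edge contains one of its ends, so each edge has at most one tie point. Call the edges that have one \emph{crossing}. They join consecutive cells. Let $B_P$ and $B$ be the total rates of the crossing edges on and off $P$.

The tie on $P$ between $z_i$ and $z_{i+1}$ lies at distance $\sigma/2\pm\tau$ from $z_i$. The offset is uniform and $\tau$ is symmetric, so these ties have intensity at most $1/\sigma$ along $P$. Hence $\mathrm E[\sigma B_P]\le\Phi(P)$. Off $P$, the Lipschitz bound gives
\[
\mathrm E[\sigma B]\le\frac{\sigma}{\sigma-4\omega}(1+\delta)m=(1+\delta)^2m .
\]
Fix an outcome with
\begin{equation}\label{outcome}
\sigma B_P+(1+\delta)\sigma B\le\Phi(P)+(1+\delta)^3m .
\end{equation}

\emph{Step 4: the reduction.}
Apply Lemma~\ref{forest} to the non-crossing edges of $H\setminus P$. The roots are the vertices of $P$, and we take $\rho_0=2\sigma$ and $N=LR/\sigma$. By rule (e), delete all edges of $H$ outside the tree $F\cup P$, and route them on that tree.

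Since $P$ is a shortest path, a non-crossing edge $e$ gets a route of length at most $2d_{F/Z}(e)+2w_e$. This route stays in its cell. A crossing edge gets a route of length $O(\sigma)$ that uses exactly one crossing edge of $P$. By \eqref{fee}, \eqref{tube} and $\theta(X)\le R$, the additive term in rule (e) is $O(k^{52}m+\sigma B)$.

Now use rule (d) to contract the tree of each cell to its centre. The edges outside $H$ gain a total of $O(\sigma\beta)=O(m/k^2)$ in $\Phi$. The segment $P_i$ of $P$ between $z_i$ and $z_{i+1}$ becomes a single edge of price $\ell(P_i)$. Its rate $b_i$ satisfies $\sum_ib_i=B_P+B$. By Young's inequality,
\[
\ell(P_i)\,b_i^q=\sum_{e\in P_i}w_e\,c_e^{1-q}b_i^q\le(1-q)\Phi(P_i)+q\sigma b_i .
\]
All of $H\setminus P$ has disappeared. So, by \eqref{outcome}, $\Phi$ drops by at least
\[
m+q\Phi(P)-q\sigma(B_P+B)-O(m/k^2)\ge\big(1-q(1+\delta)^3\big)m+q\delta\sigma B-O(m/k^2).
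\]
Since $q(1+\delta)^3\le1-1/(2k)$, the drop is $\Omega((m+\sigma B)/k)$. Multiplied by $A=k^{54}$, it covers the additive term.

Finally, use rule (c) to suppress the subdivision vertices that still have degree two. Each original edge now yields at most one edge, and those of $H\setminus P$ yield none. So the number of edges has decreased.
\end{proof}

\subsection{Networks Without Corridors}
\begin{lemma}\label{thick}
If $G$ has no corridor, then $G$ is reducible.
\end{lemma}
\begin{proof}
\emph{Step 1: removing sparse regions.}
We maintain a working graph, initially $G$. To \emph{sever} an edge is to remove it from the working graph; it remains in $G$. Begin by severing all edges with $w_e>R$. Give each vertex $v$ of the working graph the \emph{charge}
\[
\sum_{e\ni v}\theta_e+\frac{R}{2KL}\sum_{e\ni v,\ e\text{ severed}}c_e .
\]
To \emph{remove} a subgraph is to take it out of the working graph and sever all other edges at its vertices.

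While some vertex $x$ has a ball of radius $4R$, in the working graph, of total length at most $LR$, do the following.

\emph{Case 1: the vertices within distance $3R$ of $x$ have total charge more than $R$.} By averaging, some sphere about $x$ of radius between $3R$ and $4R$ has rate at most $KL$. Remove the vertices and whole edges inside it. This severs rate at most $KL$, and lowers the total charge by at least $R/2$.

\emph{Case 2: otherwise.} Choose a sphere of radius between $2R$ and $3R$ with rate at most $KL$. Let $U$ consist of the vertices and whole edges inside it. Contract the edges of $U$ that are not long, and apply Lemma~\ref{grow} to the distance from $x$, with $a=R/2$. We get a ball whose sphere has rate $O(k/R)$ times the volume of the ball, and this volume lies on long edges. Let $X\subseteq U$ consist of the vertices and whole edges in this ball, with the contractions undone.

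The subgraph $X$ is connected, has length at most $LR$, and has $\theta(X)\le R$. Its boundary rate comes from severed edges and from the two spheres, so it is $O(kKL)\le K^2L$. Each of its vertices is joined to $x$ by a path in $X$ whose long edges have total length at most $R/2$. Since $X$ is not a corridor, all its vertices are within distance $R$ of $x$ in $X$. In particular, every working edge at $X$ belongs to $U$. Remove $X$. This severs only edges that meet the second sphere.

No edge supplies volume to two steps of Case 2. By \eqref{long}, the edges severed at the start or in Case 2 have total rate $S=O(\mu/(kR))$. These edges and $\theta$ create total charge at most $2\theta(E)+RS/(KL)$. This bounds the number of steps of Case 1, which therefore sever total rate at most $4KL\,\theta(E)/R+2S$. By \eqref{tiny},
\begin{equation}\label{severed}
R\sum_{e\text{ severed}}c_e=O(\mu/k).
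\end{equation}

\emph{Step 2: choosing hubs.}
In the final working graph, each vertex $v$ has a radius $h(v)<4R$ at which its ball has length exactly $LR$. Scan the vertices by increasing $h$. Make $v$ a \emph{hub} if its open ball is disjoint from those of the earlier hubs. There are at most $\mu/(LR)$ hubs, and each $v$ is within distance $2h(v)$ of one.

Apply Lemma~\ref{forest} to the graph of all unsevered edges, with $\rho_0=9R$ and $N=L$. The roots are the hubs and the vertices $x$ of Step 1. By \eqref{fee} and \eqref{tiny}, the bound of that lemma is $O(k^{52}\mu)$.

\emph{Step 3: the reduction.}
Use rule (e) to delete each unsevered edge outside $F$ whose ends lie in one tree of $F$, routing it in that tree. Then contract $F$ by rule (d). The remaining unsevered edges join hubs. Their new prices $\ell'_e$ are $O(R)$, and $\sum c_e\ell'_e=O(k^{52}\mu)$ over these edges.

Apply Lemma~\ref{sparse} to these edges, with exponent $s$ and $\tau\equiv L$. It gives rates $x$ with
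\[
\sum_e\ell'_ex_e^s=O(k^{52}\mu L^{s-1})=O(k^{52}\mu/K^2).
\]
By rule (e), delete those with $x_e=0$ and send them along their paths. The others have $x_e\ge1$, so they now contribute at most $K\sum_e\ell'_ex_e^s=O(\mu/k)$ to $\Phi$. The additive terms in the two uses of rule (e) total $O(k^{52}\mu)$.

By \eqref{severed}, the unsevered edges originally contributed $\mu-O(\mu/k)$ to $\Phi$. Each severed edge gained $O(R)$ in price, which adds $O(\mu/k)$ in total. So $\Phi$ drops by at least $\mu/2$. Multiplied by $A$, this covers the additive terms. Since $\Phi$ dropped, some edge was deleted or contracted.
\end{proof}

Lemmas~\ref{corridor} and~\ref{thick} complete the induction. This proves Theorem~\ref{repair}, and with it Theorem~\ref{main}.

\section{Discussion and Future Work}
Under symmetric demands and fixed routes, the efficiency of trees does not depend on equal prices or on channels between strangers, up to a constant factor. The constant from our proof is far too large to guide the design of a real network. Its true value at $p=1/3$ is open, and so is its growth as $p\to1$. We have also not analysed the running time of the construction.

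A simpler rule may exist. One candidate is to draw a spanning tree of the demand graph with probability proportional to the product of its demands. We do not know whether its expected cost is $O(\mathrm{OPT})$ at $p=1/3$. Finally, with asymmetric demands the cost of a channel also depends on its net flow, and our argument does not cover that case.

\end{document}
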